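# Finite-Length Performance of Partially Information Coupled Codes with Unmodified Component Decoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much of the gain of a long code can be recovered when short code blocks share information bits. We consider $L$ randomly interleaved blocks of length $N$, each decoded on its own by an unmodified hard-output decoder that accepts known bits. We give a new coupling pattern and a finite-length bound for every component code and channel. We then consider a binary memoryless symmetric channel with capacity $C$ and dispersion $V>0$, at error probability $\varepsilon\le1/2$. Put $\ell=\ln(L/\varepsilon)$, and assume $L\to\infty$, $\ell=o(L)$ and $L\ell=o(N)$. With a random, exhaustively decoded component, the coupled code carries

$$LNC-(\kappa+o(1))\sqrt{2LNV\ell}\ \text{ bits},\qquad \kappa=\int_{-\infty}^{\infty}\sqrt{\Phi(z)(1-\Phi(z))}\,dz\approx1.615,$$

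where $\Phi$ is the standard normal distribution function. If also $\ln L=o(\ell)$, this backoff from capacity is only $\kappa$ times that of the best code of length $LN$. In that regime, under the same decoding rule, $\kappa$ is optimal over all components and all linear couplings with few block types. The conventional uniform chain is worse by an unbounded factor, whatever its coupling memory and ratio.

## I. Introduction

Spatial coupling [1] joins short codes so that each decoded part helps the remaining ones. It allows low-density parity-check codes to achieve capacity under belief propagation [2], and it gives threshold saturation for turbo-like codes on the binary erasure channel (BEC) [3]. These theorems let the component length tend to infinity first. At finite length, scaling laws such as [4] are the main guide.

Partially information coupled (PIC) codes [5] use an especially simple coupling. Some information bits are placed in two code blocks (CBs), and the component encoder and decoder are left as they are. Qiu, Wu, Xie and Yuan [6] allowed any coupling memory and studied PIC turbo codes by density evolution on the BEC. This analysis was extended in [7]. A related family achieves the BEC capacity as a repetition factor grows [8], but it couples inside the turbo code.

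The original purpose of PIC codes is a finite-length one. A transport block is cut into $L$ CBs because the available decoder handles only length $N$. Call $LNC-k$ the *backoff* of a code with $k$ information bits. In the moderate deviations regime, the best code of length $LN$ has backoff about $\sqrt{2LNV\ln(1/\varepsilon)}$ [9], [10]. Independent CBs have a backoff about $\sqrt L$ times larger. Density evolution cannot tell how much of this loss is recovered by coupling, and we know of no earlier theorem that does so for PIC codes.

We show that sharing bits recovers all but a constant factor. The receiver only calls the component decoder and copies its hard decisions between CBs. The results are as follows.

- A new pattern, *hub coupling*, has an explicit finite-length guarantee for any component and channel (Theorem 1).
- On binary memoryless symmetric (BMS) channels, in the regime of the abstract, it attains the factor $\kappa$ with a suitable component (Theorems 2 and 4).
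- If $\ln L=o(\ell)$, no component and no linear coupling with $o(\ell/\ln L)$ block types and $O(\sqrt L)$ exceptional blocks does better (Theorems 3 and 4).
- If $\ln L=o(\ell)$, the uniform chain of [5]–[7] loses a further factor of order at least $(L/\ell)^{1/6}$ (Theorem 5).

The lower bounds concern randomly interleaved CBs that exchange hard decisions. They do not cover the soft exchange used in [5]–[7].

Several ingredients come from earlier work. Stop feedback removes the dispersion penalty of a short code [11]. Inter-frame coding [12], [13] imitates this effect over many frames by sending linear combinations of incremental redundancy. Protecting successive layers with different amounts of redundancy is the idea of generalized concatenation [14] and irregular product codes [15]. The integral of $\sqrt{F(1-F)}$ is familiar from empirical processes [16]. What is new here is that a few ordinary CBs can replace the outer codes at negligible cost, together with the exact constant and the two converses.

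## II. Partially Information Coupled Codes

### A. Encoding

The component encoder maps $K$ bits to $N$ channel inputs. Different CBs see independent copies of the same channel.

Each CB $t\in[L]=\{1,\dots,L\}$ has $K$ *slots*. Of these, $f_t$ are fixed to zero, $w_{st}=w_{ts}$ carry information bits shared with CB $s$, and the rest carry uncoupled information bits. No bit appears in more than two CBs. The number of information bits is

$$k=LK-B,\qquad B=\sum_t f_t+\sum_{s<t}w_{st}.$$

We call $B$ the *coupling redundancy*.

Before encoding, the slots of each CB are permuted uniformly at random and scrambled by a uniform binary sequence. These choices are independent and known to the receiver.

For the converse we also allow a *linear coupling*, in which the $LK$ slots form a codeword of any binary linear code of dimension $k$. Again we put $B=LK-k$.

### B. Decoding

The component decoder receives the channel output of one CB and a list of known input bits. It either returns a $K$-bit word or declines. Given all $K$ bits, it returns them. A turbo decoder followed by a cyclic redundancy check is one example. We do not assume that the decoder is optimal or monotone in the list.

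**Algorithm 1: Blockwise decoding**

1. Call the decoder of every CB with an empty list.
2. Choose, by a fixed rule, an unlisted slot of an undecoded CB whose value is fixed or is determined by the decoded CBs. Append it to that CB's list and call its decoder.
3. Repeat Step 2 until no such slot remains.

A CB is *decoded* when its decoder first returns a word, and it is not revisited. An error occurs if some CB stays undecoded or returns a wrong word. We write $P_e$ for the error probability, averaged over the message, permutations and scramblers. Any upper bound on $P_e$ is therefore met by some fixed permutations and scramblers.

One experiment describes the component. Send a uniform input word and reveal its bits to the decoder in uniformly random order. The *demand* $D\in\{0,\dots,K\}$ is the number of bits revealed when a word is first returned. Put

$$G(x)=\Pr(D>x),\qquad \eta=\Pr(\text{that word is wrong}).$$

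## III. Performance Analysis

### A. Graph Model Representation

For $S\subset[L]$ and $t\notin S$, the *supply* $x_t(S)$ is the number of slots of CB $t$ known once the CBs in $S$ are decoded. A PIC code is a weighted graph on $[L]$, and

$$x_t(S)=f_t+\sum_{s\in S}w_{st}.$$

For any linear coupling, $x_t(S)$ is nondecreasing in $S$. Moreover, every ordering $t_1,\dots,t_L$ of the CBs satisfies

$$\sum_{i=1}^L x_{t_i}(\{t_1,\dots,t_{i-1}\})\le B. \tag{1}$$

Indeed, adding CB $t$ to $S$ raises the dimension of the projected code by at most $K-x_t(S)$, and these increments sum to $k$.

Let $D_1,\dots,D_L$ be independent copies of $D$. Call $S\ne[L]$ a *stalling set* if $D_t>x_t(S)$ for all $t\notin S$. Let $P_{\rm st}$ be the probability that a stalling set exists.

**Lemma 1.** For every linear coupling,

$$P_{\rm st}\le P_e\le P_{\rm st}+L\eta,\qquad P_e\ge1-(1-\eta)^L.$$

*Proof.* Consider the genie-aided run in which each decoded CB passes on its true slots. It agrees with Algorithm 1 up to the first wrong word. Hence an error occurs exactly when this run leaves a CB undecoded or contains a wrong word.

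By scrambling, the pairs of encoder input and channel output are independent across CBs and independent of the permutations. Fix these pairs. Record the order in which the slots of CB $t$ enter its list, and complete this order by a fixed rule. Let $\rho_t$ be the induced order of encoder inputs, and let $D_t$ be the demand for that order.

The run, and hence every slot order, can be reconstructed from $D_1,\dots,D_L$. So the map from the permutations to $(\rho_1,\dots,\rho_L)$ is injective, and therefore bijective. The $\rho_t$ are thus independent and uniform, and the CBs perform $L$ independent copies of the experiment of Section II-B.

If the run stops early, its decoded set is stalling. Conversely, by monotonicity of the supply, the decoded set never leaves a stalling set. Finally, success requires all $L$ experiments to return the right word. ∎

By (1), success implies $\sum_tD_t\le B$. The benchmark for $B$ is therefore $L\,\mathbb ED$. This is the average cost if a helper with stop feedback gave each CB exactly the bits it needs.

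### B. Hub Coupling

Let $d(r\|p)$ be the binary relative entropy in nats. For $a>0$ define

$$r_a(p)=\max\{r\in[p,1]:d(r\|p)\le a\}.$$

This is nondecreasing in $p$. The Chernoff bound gives

$$\Pr\big(\mathrm{Bin}(M,p)>Mr_a(p)\big)\le e^{-aM}. \tag{2}$$

We divide the CBs into $M$ *leaves* and $H$ *hubs*, all using the same component. Every leaf shares bits with every hub.

**Theorem 1.** Take any component, any $a>0$, and $L=M+H$. Let $0\le x_0<\dots<x_H\le K$ be integers, put $b_j=x_j-x_{j-1}$, and assume $Mb_j\le\min\{x_H,K-x_H\}$ for all $j$. Then there is a PIC code with

$$B\le M\Big[x_0+\sum_{j=1}^Hb_j\,r_a(G(x_{j-1}))\Big]+Hx_H, \tag{3}$$

$$P_e\le He^{-aM}+L\big(G(x_H)+\eta\big). \tag{4}$$

*Proof.* Put $n_j=\lfloor Mr_a(G(x_{j-1}))\rfloor$. Each leaf has $x_0$ fixed slots and shares $b_j$ bits with hub $j$. Hub $j$ has $x_H-(M-n_j)b_j\ge0$ fixed slots.

The fixed and shared slots number $x_H\le K$ in a leaf and $x_H+n_jb_j\le K$ in hub $j$. So the code exists, and

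$$B=Mx_0+\sum_j(x_H+n_jb_j).$$

This gives (3).

Suppose that all demands are at most $x_H$ and that, for each $j$, at most $n_j$ leaves have demand above $x_{j-1}$. By (2), this fails with probability at most $He^{-aM}+LG(x_H)$.

Once hubs $1,\dots,j-1$ are decoded, every undecoded leaf has supply at least $x_{j-1}$. At least $M-n_j$ leaves are then decoded. Hub $j$ now has supply at least $x_H$, so it is decoded too. By induction all hubs are decoded, and then all leaves. Lemma 1 gives (4). ∎

*Remark 1.* Take equal steps $b$ and $a=\ell/M$. Pinsker's inequality gives $r_a(p)\le p+\sqrt{a/2}$, so

$$B\le L\,\mathbb E\max\{D,x_0\}+Lb+H^2b+Hb\sqrt{L\ell/2}.$$

With $H\approx\sqrt L$, the last three terms amount to $O((x_H-x_0)\sqrt{\ell/L})$ per CB. This needs no assumption on the shape of the demand distribution.

### C. Second-Order Analysis

We now consider sequences of systems with

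$$L\to\infty,\qquad \varepsilon\le\tfrac12,\qquad \ell=\ln(L/\varepsilon)=o(L). \tag{5}$$

Inequalities are understood to hold far enough along the sequence.

A sequence of integer random variables $X$, with mean $\mu$ and scale $\sigma\to\infty$, is *regular* if $(X-\mu)/\sigma$ converges in law to a standard normal variable and, for a fixed $c>0$,

$$\Pr(|X-\mu|\ge z\sigma)\le2e^{-cz^2}\qquad(z\ge0). \tag{6}$$

Write $r_a(p)=p+\sqrt{2a}\,h_a(p)$.

**Lemma 2.** If $a\to0$ and $p'\to p\in(0,1)$, then $h_a(p')\to\sqrt{p(1-p)}$. For $a\le1$, $p\in[0,1]$ and $u>0$,

$$0\le h_a(p)\le\min\{\sqrt{1-p},\ u^{-1}+ue^up\}.$$

*Proof.* The cases $p=0,1$ are trivial. Otherwise let $r=r_a(p)$. Taylor's theorem gives $d(r\|p)=(r-p)^2/(2\xi(1-\xi))$ for some $\xi\in(p,r)$. Hence $h_a(p)\le\sqrt{\xi(1-\xi)}$, with equality when $r<1$. This proves the limit and the first bound.

For $\theta>0$, the variational formula for relative entropy gives

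$$\theta r\le a+\ln(1-p+pe^\theta)\le a+p\theta+\tfrac12p\theta^2e^\theta.$$

Taking $\theta=u\sqrt a$ proves the second bound. ∎

**Theorem 2.** Assume (5). Let $X$ be regular, and suppose that

- $G(x)\le\Pr(X>x)$ for all integers $x\ge0$;
- $L\eta\le\varepsilon/2$;
- $L+\sigma\sqrt{L\ell}=o(\min\{\mu,K-\mu\})$.

Then there is a hub coupling with $o(\sqrt L)$ hubs, $P_e\le\varepsilon$ and

$$B\le L\mu+(\kappa+o(1))\,\sigma\sqrt{2L\ell}.$$

Each leaf shares $O(\sigma\sqrt\ell)$ bits.

*Proof.* Each hub needs its own safety margin, while large steps waste supply at the leaves. We make both costs negligible by using small steps only near $\mu$.

*1) Levels.* Let $A\to\infty$ so slowly that $A=o(\ell^{1/4})$, $A^2\ell=o(L)$ and $A\sigma\sqrt{L\ell}=o(\min\{\mu,K-\mu\})$. Put $z_0=\sqrt{2\ell/c}$ and $x_0=\lfloor\mu-z_0\sigma\rfloor$. Choose

$$b_j=\begin{cases}\lceil\sigma\ell^{1/4}/\sqrt L\,\rceil,&|x_{j-1}-\mu|\le A\sigma,\\[2pt] \lceil A\sigma\sqrt{\ell/L}\,\rceil,&\text{otherwise,}\end{cases}$$

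and stop at the first $x_H\ge\mu+z_0\sigma$. All steps are $o(\sigma)$, and

$$H\le\frac{2A\sqrt L}{\ell^{1/4}}+\frac{2z_0}{A}\sqrt{\frac L\ell}+O(1)=o(\sqrt L).$$

Put $M=L-H$ and $a=\ell/M$. The conditions of Theorem 1 hold by the choice of $A$. A leaf shares $x_H-x_0=O(\sigma\sqrt\ell)$ bits. By (4) and (6),

$$P_e\le H\varepsilon/L+2\varepsilon^2/L+\varepsilon/2\le\varepsilon.$$

Let $p_j=\Pr(X>x_{j-1})$. Since $r_a$ is nondecreasing, (3) gives

$$B-L\mu\le H(x_H-\mu)+M\Big[x_0+\sum_jb_jp_j-\mu\Big]+\sqrt{2M\ell}\sum_jb_jh_a(p_j). \tag{7}$$

The first term is $o(\sigma\sqrt{L\ell})$.

*2) Rounding.* The bracket in (7) equals $\mathbb E(\hat X-X)$, where

$$\hat X=x_0+\sum_jb_j\mathbf 1\{X>x_{j-1}\}.$$

The difference $\hat X-X$ is at most $b_j-1$ when $x_{j-1}<X\le x_j$. It equals $x_0-X$ when $X\le x_0$, and it is negative when $X>x_H$. By (6), the bracket is at most

$$\frac{\sigma\ell^{1/4}}{\sqrt L}+2Ae^{-c(A-1)^2}\sigma\sqrt{\frac\ell L}+O(\sigma e^{-2\ell})=o\Big(\sigma\sqrt{\frac\ell L}\Big).$$

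So the second term of (7) is also $o(\sigma\sqrt{L\ell})$.

*3) Main term.* Let $\psi(z)=h_a(p_j)$ when $\mu+\sigma z\in[x_{j-1},x_j)$, and let $\psi=0$ elsewhere. Then $\sum_jb_jh_a(p_j)=\sigma\int\psi$. By Lemma 2, $\psi(z)\to\sqrt{\Phi(z)(1-\Phi(z))}$ for every $z$.

Lemma 2 and (6) also give an integrable majorant. It is $\sqrt2e^{-cz^2/2}$ for $z\le0$, and $1$ for $0<z<2$. For $z\ge2$ it is $u^{-1}+2ue^{-u}$ with $u=c(z-1)^2/2$. Dominated convergence gives $\int\psi\to\kappa$. ∎

### D. A Matching Converse

Suppose that $[L]$ is partitioned into $\tau\ge1$ classes and $H$ further singletons. Suppose also that $x_t(S)$ depends only on the part containing $t$ and on the number of elements of $S$ in each part. We call a sequence of such linear couplings *structured* if

$$\tau\ln L=o(\ell),\qquad H=O(\sqrt L).$$

When $\ln L=o(\ell)$, the code of Theorem 2 is structured with $\tau=1$. The definition also permits a growing number of spatial positions, and outer codes that treat the CBs of each class alike.

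**Theorem 3.** Assume (5). Let $X$ be regular, with $G(x)\ge\Pr(X>x)-1/L$ for all integers $x$. Every structured linear coupling with $P_e\le\varepsilon$ has

$$B\ge L\mu+(\kappa-o(1))\,\sigma\sqrt{2L\ell}.$$

*Proof.* Put

$$a=\frac{\ln(1/\varepsilon)-\tau\ln(L+1)-1}{L}=(1-o(1))\frac\ell L.$$

Let $z_1=\sqrt{(\ln L)/c}$, $y=\lfloor\mu-z_1\sigma\rfloor$ and $y'=\lceil\mu+z_1\sigma\rceil$. By (6), $G(y)\ge1-3/L$. Hence $G(y)^H\ge1/2$. Since $aL\to\infty$, also $r_a(G(y))=1$.

*1) Every set leaves some CB well supplied.* We claim that for every $S\ne[L]$ there is a $t\notin S$ of one of two kinds:

- $t$ is a singleton and $x_t(S)>y$;
- $t$ lies in a class of size $n$ with $u$ members outside $S$, and $r_a(G(x_t(S)))<u/n$.

Suppose not. For each class with $u\ge1$, let $x$ be its common supply and put $p=G(x)$. Then $u/n\le r_a(p)$, which implies

$$\Pr(\mathrm{Bin}(n,p)\ge u)\ge\frac{e^{-an}}{n+1}.$$

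For $u/n<p$, this holds because a mode of the binomial law is at least $u$. For $u/n\ge p$, it follows from

$$\Pr(\mathrm{Bin}(n,p)=u)=e^{-nd(u/n\|p)}\Pr(\mathrm{Bin}(n,u/n)=u),$$

since $u$ is a mode of the last law.

Thus, with probability at least $\frac12e^{-aL}(L+1)^{-\tau}>\varepsilon$, two things happen. Each such class has $u$ members whose demands exceed its supply, and every singleton outside $S$ has demand above $y$.

The complement of these CBs has the same counts as $S$, so it produces the same supplies. It is therefore a stalling set. This contradicts Lemma 1 and proves the claim.

*2) Summing the supplies.* Starting from $S=\emptyset$, repeatedly add a CB given by the claim. Each singleton is added with supply above $y$. In a class of size $n$, the CB added when $u$ members remain has supply at least

$$y+\#\{x\in\mathbb Z:\ y\le x<y',\ r_a(G(x))\ge u/n\},$$

because $r_a\circ G$ is nonincreasing and equals $1$ at $y$. Summing over $u=1,\dots,n$ gives

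$$ny+\sum_{y\le x<y'}\lfloor nr_a(G(x))\rfloor.$$

Now (1) yields

$$B\ge L\Big[y+\sum_{y\le x<y'}r_a(G(x))\Big]-(H+\tau)(y'-y). \tag{8}$$

*3) Evaluation.* The last term is $O((H+\tau)\sigma\sqrt{\ln L})=o(\sigma\sqrt{L\ell})$. In the sum, we may replace $G$ by the smaller function $\tilde G(x)=(\Pr(X>x)-1/L)^+$. By (6),

$$y+\sum_{y\le x<y'}\tilde G(x)\ge\mathbb E\min\{X,y'\}-\frac{y'-y}{L}\ge\mu-O\Big(\frac{\sigma\sqrt{\ln L}}L\Big).$$

Lemma 2 and Fatou's lemma give $\sum_{y\le x<y'}h_a(\tilde G(x))\ge(\kappa-o(1))\sigma$. Substitute both bounds into (8), and use $L\sqrt{2a}=(1-o(1))\sqrt{2L\ell}$. ∎

## IV. Results and Discussions

### A. Binary Memoryless Symmetric Channels

Fix a BMS channel $W$, and let $Q$ be its output law under uniform input. The information density of a CB with input $\mathbf v$ and output $\mathbf y$ is

$$\imath(\mathbf v;\mathbf y)=\sum_{n=1}^N\log_2\frac{W(y_n|v_n)}{Q(y_n)}.$$

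Write $\imath$ for its value at the transmitted word. By symmetry, its law does not depend on that word. Its summands are i.i.d. with mean $C$ and variance $V$. We assume $V>0$, which implies $0<C<1$.

**Theorem 4.** Assume (5) and $L\ell=o(N)$.

(a) There are a component of length $N$ and a PIC code with $P_e\le\varepsilon$ and

$$k\ge LNC-(\kappa+o(1))\sqrt{2LNV\ell}.$$

The fraction of shared slots tends to zero.

(b) If also $\ln L=o(\ell)$, then every component of length $N$ and every structured linear coupling with $P_e\le\varepsilon$ satisfy

$$k\le LNC-(\kappa-o(1))\sqrt{2LNV\ell}.$$

*Proof.* Each summand $J$ of $\imath$ satisfies $J\le1$ and $\mathbb E2^{-J}\le1$. Its moment generating function is thus finite near zero. Bernstein's inequality gives, for a constant $c'>0$,

$$\Pr(|\imath-NC|\ge s)\le2\exp(-c'\min\{s^2/N,s\}).$$

Define $X_0=\lceil K-\max\{\imath,-N\}\rceil$. Its range has length $O(N)$, so this inequality and the central limit theorem show that $X_0$ is regular. Its scale is $\sigma=\sqrt{NV}$ and its mean is $K-NC+O(1)$.

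We also note that

$$L(\ell+\ln N)=o(\sqrt{LN\ell}). \tag{9}$$

For the term $L\ell$, this is the hypothesis $L\ell=o(N)$. For the term $L\ln N$, it is immediate when $L\le\sqrt N$, and otherwise $\ln N\le2\ell$.

*(a)* Fix $R_0\in(C,1]$. Put $K=\lfloor R_0N\rfloor$ and $\gamma=\lceil\log_2(2LK/\varepsilon)\rceil$, and draw $2^K$ independent uniform codewords. We use the usual threshold decoder [9]. Given $x<K$ known bits, it returns the first consistent input word whose codeword has information density at least $K-x+\gamma$, if there is one.

By Markov's inequality, a given wrong codeword passes this test with probability at most $2^{-(K-x+\gamma)}$. A union bound over the consistent words and over $x$ shows that some codebook has

$$\eta\le K2^{-\gamma}\le\varepsilon/(2L).$$

The true word passes once $x\ge K-\imath+\gamma$. Hence $G(x)\le\Pr(X_0+\gamma>x)$ for $x\ge0$.

Apply Theorem 2 with $X=X_0+\gamma$. Its last hypothesis holds because $\mu$ and $K-\mu$ are both of order $N$. The bound on $k=LK-B$ follows from (9). The fraction of shared slots is $O(\sqrt{\ell/N})$.

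*(b)* Lemma 1 gives $L\eta\le-\ln(1-\varepsilon)\le2\varepsilon$. Now put $\gamma=\lceil\log_2(L/\varepsilon)\rceil$.

Fix $0\le x\le K$. Given the order of revelation and the first $x$ revealed bits, there are $2^{K-x}$ equiprobable input words. Their decoding regions, using the calls made so far, are disjoint. Changing measure to $Q^N$, as in the standard converse [9], shows that correct decoding together with $\imath\le K-x-\gamma$ has probability at most $2^{-\gamma}$. Therefore

$$1-G(x)-\eta\le\Pr(\imath>K-x-\gamma)+2^{-\gamma}.$$

With $X=X_0-\gamma$, this gives

$$G(x)\ge\Pr(X>x)-3\varepsilon/L. \tag{10}$$

The bound is trivial for $x<0$, and for $x>K$ it follows from the case $x=K$. Since $\varepsilon\to0$, Theorem 3 applies. Then (9) completes the proof. ∎

**Corollary 1.** Assume (5) and $\ell=o(\sqrt N)$, with no further bound on $L$. There are PIC codes with $P_e\le\varepsilon$ whose rate $R=k/(LN)$ satisfies

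$$C-R\le O\Big(\sqrt{\frac{\ell}{LN}}+\frac\ell N\Big).$$

*Proof.* By Theorem 4(a) and passage to subsequences, we may assume that $L\ell/N$ is bounded away from zero. Let $\omega\to\infty$ with $\omega^2\ell^2=o(N)$. Split the CBs into nearly equal groups of size $\Theta(N/(\omega^2\ell))$.

Give a group of size $L'$ the error budget $\varepsilon L'/L$. This leaves $\ell$ and the component unchanged. Theorem 4(a), applied to each group, gives $C-R\le O(\omega\ell/N)$. Since $\omega$ may diverge arbitrarily slowly, the smallest gap is at most $O(\ell/N)$. ∎

### B. The Uniform Chain

The construction of [6], [7] has coupling memory $m$, with $1\le m\le L-1$, and coupling ratio $\lambda=mw/K$. In our notation, $w_{st}=w$ for $1\le|s-t|\le m$. Allowing $f$ further shortened bits per CB, zero padding gives

$$f_t=f+w\big[(m+1-t)^++(m+t-L)^+\big].$$

With $x_*=f+mw$, the coupling redundancy is

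$$B=Lx_*+wm(m+1)/2. \tag{11}$$

**Theorem 5.** Assume (5), $L\ell=o(N)$ and $\ln L=o(\ell)$. For every component of length $N$ and all $f,w,m$, a uniform chain with $P_e\le\varepsilon$ under Algorithm 1 has

$$k\le LNC-\big(\tfrac12-o(1)\big)\sqrt{NV}\,L^{2/3}\ell^{1/3}.$$

*Proof.* Take $X$ as in (10), whose derivation did not use the form of the coupling. Put $g=x_*-\mu$. By (9), it suffices to show

$$B-L\mu\ge\tfrac12\sigma L^{2/3}\ell^{1/3}. \tag{12}$$

We pass to subsequences as needed. Since $\ell=o(L)$, (12) holds whenever $B-L\mu\ge\sigma L$. So we may assume $g<\sigma$.

*1) The coupling must be wide.* No supply exceeds $x_*+mw$, so $G(x_*+mw)\le\varepsilon$. By (10), $\Pr(X>x_*+mw)\le2\varepsilon$.

We use the moderate deviations principle [17, Thm. 3.7.1]. For i.i.d. summands with a moment generating function finite near zero, the sum deviates by $z$ standard deviations in a given direction with probability $e^{-(1+o(1))z^2/2}$, provided $z\to\infty$ and $z=o(\sqrt N)$. Thus

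$$\Pr(X>\mu+\sigma\sqrt\ell)=e^{-(1/2+o(1))\ell}>2\varepsilon,$$

and hence

$$mw\ge\sigma\sqrt\ell-g\ge\tfrac12\sigma\sqrt\ell. \tag{13}$$

Put $\Delta=\sigma\sqrt{2(\ln L)/c}$. Then $\Delta=o(mw)$ and $\Pr(|X-\mu|\ge\Delta)\le2/L^2$.

All initial supplies are at most $x_*$. If $g\le-\Delta$, then by (10) no CB is decoded, with probability $1-o(1)$. So $g>-\Delta$. If $m>L/5$, then (11) gives

$$B-L\mu\ge L(mw/10-\Delta)\ge\sigma L.$$

We may therefore assume $m\le L/5$.

*2) A stalling event.* For an integer $0\le j\le m/2$, define levels

$$y_t=y_{L+1-t}=x_*+w(j+1-t)\qquad(1\le t\le m),$$

and put $y_t=f+wj$ for the middle CBs. Let $S=\{t:D_t\le y_t\}$.

Suppose that $S$ has at most $j$ elements among the first $m$ CBs, at most $j$ among the last $m$, and none in the middle. No CB is adjacent to both end groups, so $x_t(S)\le y_t<D_t$ for all $t\notin S$. Thus $S$ is stalling.

Let $T=\sum_{t\le m}\mathbf 1\{X_t\le y_t\}$, where the $X_t$ are independent copies of $X$. The middle levels lie below $\mu-\Delta$. By (10) and independence,

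$$\varepsilon\ge(1-2/L)\Pr(T\le j)^2-3\varepsilon.$$

Hence $\Pr(T\le j)\to0$ for every such choice of $j$.

*3) The margin $g$.* Suppose that $\sigma/w\le M_0$ for a constant $M_0$, and take $j=0$. Then

$$\Pr(T=0)\ge\prod_{s\ge0}\Pr\big(X>\mu+\sigma(1-s/M_0)\big).$$

By regularity this product is bounded away from zero, which is a contradiction. So $\sigma/w\to\infty$.

Now take $j=\lfloor m/2\rfloor$. We have

$$\mathbb ET\le\mathbb E\Big(j+1+\frac{x_*-X}{w}\Big)^+\le j+1+\frac gw+\frac{\mathbb E(X-\mu-\Delta)^+}{w}.$$

The last term is $O(\sigma/(wL^2))$, which is $o(1)$ by (13).

The levels $y_1,\dots,y_m$ have spacing $w$ and span $[\mu-\sigma,\mu+\sigma]$. So $\operatorname{Var}T\ge c''\sigma/w\to\infty$ for a constant $c''>0$. By the central limit theorem for independent indicators, $\Pr(T\le j)\to0$ forces

$$\frac{2+g/w}{\sqrt{\sigma/w}}\to\infty.$$

In particular, $g\ge\sqrt{\sigma w}$.

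Finally, (11), (13) and the inequality $\alpha+\beta\ge\alpha^{2/3}\beta^{1/3}$ give

$$B-L\mu\ge L\sqrt{\sigma w}+\frac{\sigma^2\ell}{8w}\ge\tfrac12\sigma L^{2/3}\ell^{1/3}.$$

This is (12). ∎

### C. Comparison

Table I compares the schemes when $\ln L=o(\ell)$, $\ell=o(L)$ and $L\ell=o(N)$.

**Table I. Backoff in units of $\sqrt{2LNV\ell}$**

| Scheme | Decoder length | Backoff |
|---|---|---|
| Independent CBs | $N$ | $(1+o(1))\sqrt L$ |
| Uniform chain, any $m$ and $\lambda$ | $N$ | $\Omega((L/\ell)^{1/6})$ |
| Hub coupling | $N$ | $\kappa+o(1)$ |
| Best structured linear coupling | $N$ | $\kappa+o(1)$ |
| Best unrestricted code | $LN$ | $1+o(1)$ |

At equal rate and reliability in this regime, hub coupling needs $\kappa^2\approx2.61$ times the total length of an optimal code. Its decoder nevertheless sees only a fraction $1/L$ of the received word at a time. Structured outer codes gain nothing at this order over placing a bit in two CBs.

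The proofs also explain why $\kappa>1$. A joint decoder needs one margin, for the total demand. A blockwise decoder needs a margin at every level $x$, for the number of CBs whose demand exceeds $x$. That number has standard deviation $\sqrt{LG(x)(1-G(x))}$, and summing over the levels produces $\kappa$.

## V. Concluding Remarks

We gave a finite-length theory of partial information coupling with unmodified hard-output decoders. In the regime of Table I, hub coupling reduces the segmentation penalty from $\sqrt L$ to $\kappa$. This constant is optimal among structured couplings, and no uniform chain attains a bounded factor.

Three limitations remain. First, the component in Theorem 4(a) is decoded by exhaustive search. Theorem 1 applies to turbo codes, but we have not proved that their demand is regular. Second, for fixed $\varepsilon$ our bound exceeds the order $\sqrt{LN}$ by a factor $\sqrt{\ln L}$. Third, we do not know whether an unstructured coupling can beat $\kappa$.
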